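# A Short Proof of Learnability Recovery for Adaptive Group Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrP (Xu et al., 2024) groups federated clients by scanning for a threshold and then merging the clients that are close at that threshold. Its main theorem asserts exact recovery of the true subgroups in every communication round. However, the theorem is false as printed: no procedure can guarantee recovery under its hypotheses. In this paper, we state the assumptions that the original argument uses implicitly, repair a constant and the boundary cases, and show by examples that none of these corrections can be dropped. We then prove the corrected theorem in about one page. The proof follows two numbers extracted from the distance matrix. It works in every dimension and includes the clustering guarantee that the original proof cites.

## 1. Introduction

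In mutual transfer learning (Cheng et al., 2020; Xu et al., 2022), $M$ data domains fall into unknown subgroups $\mathcal S^*=\{\mathcal S_1,\dots,\mathcal S_K\}$, called the *learnability structure*. A domain $i\in\mathcal S_k$ observes

$$y_i=X_i\beta+Z_i(\alpha_k+u_i)+\varepsilon_i. \tag{1}$$

Here $\beta\in\mathbb R^p$ is common to all domains, the centers $\alpha_k\in\mathbb R^q$ are distinct, and $u_i\sim\mathcal N(0,\sigma_u^2I)$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2I)$ are independent. Xu et al. (2024) proposed AdaGrP to estimate $\mathcal S^*$ when each domain is a federated client. Their Theorem 4.5, which we call the *printed theorem*, claims exact recovery in each round. A simpler proof faces two obstacles.

**(1) Layered Argument:** The original proof locates the modes of several $\chi^2$ densities, for $q>2$ only. It then invokes an analysis of nearest-neighbor density estimation, an earlier clustering theorem and a convergence theorem for gradient descent.

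**(2) Implicit Hypotheses:** Partway through, that proof treats an estimated density as exact. It also uses a contraction rate that its step-size condition does not give. Without these two assumptions the statement fails.

We therefore do not prove the printed theorem word for word. We prove both of its conclusions with the corrections listed in Section 3.2. Our contributions are the following.

- **Short proof:** A degree count handles the clustering, a positive power series handles the threshold, and a matrix identity handles the local updates. No lemma of Xu et al. (2022; 2024) is assumed.
- **Scope:** The proof covers every $q\ge1$, every step size for which the local updates contract, and every tie-breaking rule. It uses the original separation assumption.
- **Need for the corrections:** Each change to the statement is matched by a counterexample with at most four clients.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm. The central and noncentral chi-square densities are $\chi_q^2(\cdot)$ and $\chi_q'^2(\cdot;\nu)$. The *entries* of a distance matrix include its diagonal zeros.

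## 2. Background

### 2.1. Problem Formulation

Fix a time step, with its data and its true structure $\mathcal S^*$. Put

$$G_i=(X_i,Z_i),\qquad W_i=(\sigma_\varepsilon^2I+\sigma_u^2Z_iZ_i^\top)^{-1},\qquad H_i=G_i^\top W_iG_i.$$

Let $\omega>0$ and $\Omega$ be the smallest and largest eigenvalues among all the $H_i$. For $w=(\beta,\theta)$, client $i$ has the loss $\ell_i(w)=(y_i-G_iw)^\top W_i(y_i-G_iw)$, with minimizer $w_i^{\mathcal D}=(\beta_i^{\mathcal D},\theta_i^{\mathcal D})$.

Let $\Sigma_i$ be the lower right $q\times q$ block of $H_i^{-1}$, and let $\Sigma_{ij}=\Sigma_i+\Sigma_j$. A family $\theta=(\theta_i)$ has the distance matrix

$$\Delta_{ij}=(\theta_i-\theta_j)^\top\Sigma_{ij}^{-1}(\theta_i-\theta_j).$$

In round $r$, client $i$ receives a point $w_i^0$, takes $t$ steps $w\leftarrow w-\eta\nabla\ell_i(w)$ with $\eta>0$, and returns $w_i^r=(\beta_i^r,\theta_i^r)$. The server clusters the clients, averages $\beta$ over all clients, and averages $\theta$ within clusters. We write $\Delta^r,\Delta^{\mathcal D}$ for the distance matrices of $\theta^r,\theta^{\mathcal D}$, and

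$$E_t=\max_{i,j}|\Delta_{ij}^r-\Delta_{ij}^{\mathcal D}|.$$

The updates are deterministic given the data and starting points, so we omit the expectation in the original definition of $E_t$.

### 2.2. Learnability Structure Recovery in AdaGrP

**Merging.** The procedure $\Psi(\theta;\lambda)$ starts from singletons. Two distinct clusters $U,V$ are *neighbors* if $\max_{i\in U,j\in V}\Delta_{ij}\le\lambda$. While neighbors exist, $\Psi$ selects a cluster of smallest positive degree and merges it with its nearest neighbor. In particular, two clients at distance greater than $\lambda$ never share a cluster.

**Oracle threshold.** Let $N=\binom M2$, and let $p_\chi$ be the fraction of pairs that lie within a subgroup. For $i\in\mathcal S_k$ and $j\in\mathcal S_l$ with $k\ne l$, put $\mu_{ij}=\Sigma_{ij}^{-1/2}(\alpha_k-\alpha_l)\neq0$. The population density of the distances is

$$\mathcal P(\lambda)=p_\chi\chi_q^2(\lambda)+\frac1N\sum_{\text{cross pairs}}\chi_q'^2(\lambda;\|\mu_{ij}\|^2).$$

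The oracle threshold $\lambda^*>0$ solves $\mathcal P(\lambda^*)=2p_\chi\chi_q^2(\lambda^*)$. As in the original, it is assumed to exist. This forces the sum to be nonempty.

**Scanning.** Fix a window $0<\lambda_{\inf}\le\lambda_{\sup}$. The defaults are the $0.9$ and $0.999$ quantiles of $\chi^2_q$. The scan starts at $\lambda=\lambda_{\sup}$. It stops if $\lambda\le\lambda_{\inf}$ or if the test

$$\widehat{\mathcal P}(\lambda)<2\widehat p_\chi\,\chi_q^2(\lambda) \tag{2}$$

accepts. Otherwise it moves to the largest entry of $\Delta$ below $\lambda$ and repeats. The final value is $\widetilde\lambda$, and AdaGrP outputs $\Psi(\theta;\widetilde\lambda)$.

In (2), $\widehat p_\chi$ is the fraction of the $N$ pairwise distances below $\lambda$. The density estimate is $\widehat{\mathcal P}(\lambda)=\kappa/(2N\delta)$, where $\kappa=\lceil\sqrt N\rceil$ and $\delta$ is the gap between $\lambda$ and the $\kappa$-th nearest of these distances.

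### 2.3. The Printed Theorem

**Assumption 2.1 (Separation).** There are numbers $0<\lambda_-<\lambda^*<\lambda_+$ with two properties. Within each subgroup, all $\Delta^{\mathcal D}_{ij}<\lambda_-$. Each subgroup $\mathcal S_k$ contains at least one $i$ such that $\Delta_{ij}^{\mathcal D}>\lambda_+$ for all $j\notin\mathcal S_k$.

Put $C_\lambda=\min(\lambda_+-\lambda^*,\lambda^*-\lambda_-)$, and let $C_M$ be the error constant discussed in Section 3.2. The printed theorem assumes Assumption 2.1 and

$$\lambda_-+E_t\le\lambda_{\sup},\qquad \lambda_+-E_t\ge\lambda_{\inf}, \tag{3}$$

$$\eta<\frac1{2\omega},\qquad t>\frac{2\ln\big((\lambda_+-\lambda_-)/(2C_M)\big)}{\ln(1-2\eta\omega)}. \tag{4}$$

Its first conclusion is that $\Psi(\theta^r;\widetilde\lambda)=\Psi(\theta^r;\lambda^*)$ in every round. Its second is that $\Psi(\theta^r;\widetilde\lambda)=\mathcal S^*$ in every round if, in addition,

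$$t>\frac{2\ln(C_\lambda/C_M)}{\ln(1-2\eta\omega)}. \tag{5}$$

## 3. Methodology

### 3.1. Two-Number Summary of the Distances

We summarize a distance matrix by

$$a=\max_k\max_{i,j\in\mathcal S_k}\Delta_{ij},\qquad b=\min_k\max_{i\in\mathcal S_k}\min_{j\notin\mathcal S_k}\Delta_{ij}. \tag{6}$$

Assumption 2.1 then reads $a^{\mathcal D}<\lambda_-<\lambda^*<\lambda_+<b^{\mathcal D}$. The proof has three steps:

1. Every threshold in $[a,b)$ recovers $\mathcal S^*$.
2. The scan stops in $[a,b)$.
3. Local updates move $a$ and $b$ by at most $E_t$.

The scan cannot jump over $[a,b)$, because $a$ is itself an entry of $\Delta$. So we never need $\widetilde\lambda$ to be close to $\lambda^*$.

### 3.2. Corrections to the Statement

**Density test.** The original proof reads its empirical inequality as the population inequality (Xu et al., 2024, Appendix A.1, equations (17) and (14)). We state this step as a hypothesis.

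**Condition 1 (Correct test).** Whenever the scan evaluates (2), the verdict is that of $\mathcal P(\lambda)<2p_\chi\chi_q^2(\lambda)$.

**Step size.** Put $\rho=\max_i\|I-2\eta H_i\|$. Then $\rho<1$ exactly when $\eta<1/\Omega$. The original proof uses the contraction factor $1-2\eta\omega$ for squared errors. This is valid when $\rho^2\le1-2\eta\omega$, for example when $\eta<1/(2\Omega)$. It does not follow from $\eta<1/(2\omega)$.

**Error constant.** With $w_i^0$ the starting points of the round, we use

$$C_0=\max_i\|w_i^0-w_i^{\mathcal D}\|^2,\qquad C_M=\max_{i\ne j}\Big(4C_0\|\Sigma_{ij}^{-1}\|+4\sqrt{C_0}\,\|\Sigma_{ij}^{-1}(\theta_i^{\mathcal D}-\theta_j^{\mathcal D})\|\Big).$$

The printed constant has $2$ in place of the first $4$, and its $C_0$ omits the $\beta$ coordinates.

**Boundary cases.** Let $\bar\lambda$ be the point of $[\lambda_{\inf},\lambda_{\sup}]$ nearest to $\lambda^*$. The window is meant as a search range for $\lambda^*$, and when it contains $\lambda^*$ we have $\bar\lambda=\lambda^*$. The first conclusion must in general be stated with $\bar\lambda$, and must exclude an entry equal to $\lambda^*$. The second conclusion needs neither change.

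## 4. Theoretical Analysis

Section 4.1 treats a fixed distance matrix. Section 4.2 applies the result to each communication round.

### 4.1. Recovery in the Centralized Setting

Let $\theta$ be arbitrary, and let $a,b$ be given by (6).

**Lemma 4.1 (Merging).** *If $a\le\lambda<b$, then $\Psi(\theta;\lambda)=\mathcal S^*$.*

**Lemma 4.2 (Scanning).** *Assume Condition 1. If $x\ne\lambda^*$ is an entry of $\Delta$ and $x\le\bar\lambda<y\le\infty$, then $x\le\widetilde\lambda<y$.*

**Theorem 4.3.** *Assume Condition 1. If $a<\min(\lambda^*,\lambda_{\sup})$ and $b>\max(\lambda^*,\lambda_{\inf})$, then*

$$\Psi(\theta;\widetilde\lambda)=\Psi(\theta;\lambda^*)=\mathcal S^*.$$

*Remark 4.4.* The proofs are in Appendices A.1–A.3. For $\theta=\theta^{\mathcal D}$, the two inequalities follow from Assumption 2.1 with $\lambda_-\le\lambda_{\sup}$ and $\lambda_+\ge\lambda_{\inf}$. These are the hypotheses of the centralized Theorem 4.1 of Xu et al. (2024).

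The proof of Theorem 4.3 uses only two facts about the test: it accepts if evaluated at $a$, and it rejects if evaluated at any $\lambda\ge b$. All other verdicts may be wrong. If $a\le\lambda_{\inf}$ and $\lambda_{\sup}<b$, Condition 1 is not needed at all.

### 4.2. Recovery in the Federated Setting

**Theorem 4.5 (Main theorem).** *Consider any round $r$ of any time step, and assume Condition 1.*

*(i) If no entry of $\Delta^r$ equals $\lambda^*$, then $\Psi(\theta^r;\widetilde\lambda)=\Psi(\theta^r;\bar\lambda)$.*

*(ii) If Assumption 2.1 and (3) hold, $\eta<1/\Omega$, and $C_M\rho^t\le C_\lambda$, then*

$$\Psi(\theta^r;\widetilde\lambda)=\Psi(\theta^r;\lambda^*)=\mathcal S^*.$$

*Remark 4.6.* The proof is in Appendix A.4. The bound (5) says that $C_M(1-2\eta\omega)^{t/2}<C_\lambda$. It therefore implies our requirement on $t$ whenever $\rho^2\le1-2\eta\omega$, the rate used in the original proof. The starting points are arbitrary, so the theorem also covers the first round after a concept drift.

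## 5. Related Work

**Mutual Transfer Learning** Model (1) is due to Cheng et al. (2020). The standardized distance, the procedure $\Psi$ and the separation assumption come from Xu et al. (2022). Up to the endpoints of the interval, Lemma 4.1 is their Theorem 4.3, as quoted by Xu et al. (2024). We prove it directly. We have not compared our argument with theirs and claim no novelty for that lemma.

The closest work, and the only earlier argument for the main theorem that we know, is Xu et al. (2024). We keep its plan of perturbing the centralized case and its expansion of a quadratic form. Its mode analysis, its restriction to $q>2$, its convexity lemma and its final case distinction are no longer needed. Its appeal to density estimation (Zhao & Lai, 2022) is meant to justify Condition 1, which Section 6 shows to be impossible under the printed hypotheses.

**Threshold Clustering** The procedure $\Psi$ is a greedy clique-partitioning heuristic of the kind studied by Bhasker & Samad (1991). The monotone likelihood ratio of the noncentral $\chi^2$ family, which replaces the mode analysis, is classical. That one separation property can fit several partitions is a theme of Balcan et al. (2008), and our first counterexample is an instance of it. Zuziak et al. (2025) also compare a within-group diameter with a between-group separation in federated clustering. They require every cross pair to be separated, whereas $b$ needs only one separated client per subgroup.

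## 6. Counterexamples

**Settings** We use one round, the default window $[6.25\ldots,16.26\ldots]$, and

$$p=1,\qquad q=3,\qquad \sigma_u^2=\sigma_\varepsilon^2=\tfrac14,\qquad G_i=\mathrm{diag}(\tfrac14,1,1,1).$$

Then $H_i=\mathrm{diag}(\frac14,2,2,2)$ and $\Delta_{ij}=\|\theta_i-\theta_j\|^2$. With $\eta=\frac14$, one step reaches $\theta^{\mathcal D}$. So $E_t=0$ for every $t\ge1$, and (4) and (5) hold for large $t$. Let $e$ be a unit vector in $\mathbb R^3$.

Place the centers so that $\|\mu_{ij}\|=m$ for all cross pairs. Let $c$ be the ratio of cross pairs to within pairs; in all our examples $c\ge1$. By the series (7) below, $\lambda^*$ solves $cL_m(\lambda^*)=1$, where

$$L_m(x)=e^{-m^2/2}\,\frac{\sinh(m\sqrt x)}{m\sqrt x}.$$

For fixed $x>3$, we have $L_m(x)=1+m^2(x-3)/6+O(m^4)>1$ for small $m$, and $L_m(x)\to0$ as $m\to\infty$. Hence any value $\lambda^*>3$ is obtained for some $m>0$.

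**Results: (a) No procedure meets the printed guarantee** Let $\theta^{\mathcal D}=(0,0,3e,10e)$. These data satisfy all the printed hypotheses under each of two models.

| True structure | $a$ | $b$ | $(\lambda_-,\lambda^*,\lambda_+)$ |
|---|---|---|---|
| $\{1,2,3\},\{4\}$ | $9$ | $49$ | $(10,12,14)$ |
| $\{1,2\},\{3\},\{4\}$ | $0$ | $9$ | $(6,7,8)$ |

The hypotheses persist on an open neighborhood of these data, where both models have positive density. Thus every procedure based on the data errs with positive probability under one of the models, while the printed hypotheses hold.

**Results: (b) The implemented test fails at large separation** Let $\mathcal S^*=\{\{1,2,3\},\{4\}\}$, $\lambda_-=\lambda_{\sup}$ and $\lambda_+=m^2/2$, and let $m\to\infty$. Since $L_m(\lambda_-)\to0$ and $L_m(\lambda_+)\to\infty$, eventually $\lambda_-<\lambda^*<\lambda_+$.

With probability tending to one, all cross distances exceed $\lambda_+$. The event $7\le a<\lambda_{\sup}$ has probability at least $\Pr(\chi_3^2\ge7)-0.003>0.06$. When both events occur, the printed hypotheses hold for large $t$.

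Here $N=6$ and $\kappa=3$. For $a\le\lambda\le\lambda_{\sup}$ we then have $\delta\le\lambda$ and $\widehat p_\chi\le\frac12$. The function $\lambda\chi_3^2(\lambda)$ decreases for $\lambda>3$ and is below $0.23$ at $\lambda=7$. Therefore

$$\widehat{\mathcal P}(\lambda)\ge\frac1{4\lambda}>\chi_3^2(\lambda)\ge2\widehat p_\chi\chi_3^2(\lambda).$$

The scan passes below $a$, and $\Psi$ splits a subgroup. So for all large $m$, with probability above $0.06$, AdaGrP fails although the printed hypotheses hold.

Appendix B treats the remaining corrections.

## References

Balcan, M.-F., Blum, A., and Vempala, S. A discriminative framework for clustering via similarity functions. In *ACM Symposium on Theory of Computing*, 2008.

Bhasker, J. and Samad, T. The clique-partitioning problem. *Computers & Mathematics with Applications*, 22(6):1–11, 1991.

Cheng, C.-W., Qiao, X., and Cheng, G. Mutual transfer learning for massive data. In *International Conference on Machine Learning*, pp. 1800–1809, 2020.

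Johnson, N. L., Kotz, S., and Balakrishnan, N. *Continuous Univariate Distributions*, volume 2, 2nd edition. Wiley, 1995.

Xu, H., Wang, M., and Wang, B. A difference standardization method for mutual transfer learning. In *International Conference on Machine Learning*, PMLR 162:24683–24697, 2022.

Xu, H., Shen, D., Wang, M., and Wang, B. Adaptive group personalization for federated mutual transfer learning. In *International Conference on Machine Learning*, PMLR 235:55225–55240, 2024.

Zhao, P. and Lai, L. Analysis of KNN density estimation. *IEEE Transactions on Information Theory*, 68(12):7971–7995, 2022.

Zuziak, M. K., Pellungrini, R., and Rinzivillo, S. One-shot clustering for federated learning under clustering-agnostic assumption. arXiv:2509.01587, 2025.

## A. Proof of Theorems

### A.1. Proof of Lemma 4.1

*Proof.* We show by induction that every cluster lies inside a true subgroup. This holds at the start. Suppose it holds now.

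Since $a\le\lambda$, any two clusters in the same subgroup are neighbors. Since $\lambda<b$, each subgroup has a client at distance greater than $\lambda$ from all outside clients. Call the cluster containing this client the *anchor*. It has no neighbor outside its subgroup.

Let $U$ be the selected cluster, and let its subgroup consist of $s$ clusters. If $U$ had an outside neighbor, its degree would be at least $s$. It would also differ from the anchor, whose degree would then be $s-1\ge1$. This contradicts the choice of $U$, so the merge stays inside the subgroup.

When $\Psi$ stops, no two clusters are neighbors. Hence each subgroup is a single cluster. □

### A.2. Proof of Lemma 4.2

*Proof.* The standard series for the noncentral density (Johnson et al., 1995, Chapter 29) is

$$\frac{\chi_q'^2(\lambda;\nu)}{\chi_q^2(\lambda)}=e^{-\nu/2}\sum_{n\ge0}\frac{\Gamma(q/2)}{n!\,\Gamma(q/2+n)}\Big(\frac{\nu\lambda}4\Big)^n. \tag{7}$$

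Its coefficients are positive for $\nu>0$, so $\mathcal P/\chi_q^2$ is strictly increasing. By Condition 1, the test accepts exactly when $\lambda<\lambda^*$.

The scan starts at $\lambda_{\sup}\ge x$ and skips no entry, so it cannot pass below $x$ without visiting $x$. It would stop there. Indeed, either $x\le\lambda_{\inf}$, or $\bar\lambda>\lambda_{\inf}$. In the latter case $x\le\bar\lambda\le\lambda^*$, so $x<\lambda^*$ and the test accepts. Thus $\widetilde\lambda\ge x$.

If the scan visits some $\lambda\ge y$, then $\bar\lambda<\lambda_{\sup}$, and so $\lambda>\bar\lambda=\max(\lambda^*,\lambda_{\inf})$. The scan does not stop there. Thus $\widetilde\lambda<y$. □

### A.3. Proof of Theorem 4.3

*Proof.* We have

$$a<\min(\lambda^*,\lambda_{\sup})\le\bar\lambda\le\max(\lambda^*,\lambda_{\inf})<b.$$

Lemma 4.2 with $(x,y)=(a,b)$ gives $\widetilde\lambda\in[a,b)$. Also $\lambda^*\in[a,b)$. Apply Lemma 4.1 to both thresholds. □

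### A.4. Proof of Theorem 4.5

*Proof.* (i) Let $x$ be the largest entry of $\Delta^r$ that is at most $\bar\lambda$. Let $y$ be the next larger entry, or $\infty$ if there is none. By Lemma 4.2, both $\widetilde\lambda$ and $\bar\lambda$ lie in $[x,y)$. The procedure $\Psi$ uses its threshold only in comparisons with entries, so the two runs coincide.

(ii) Since $\nabla\ell_i(w)=2H_i(w-w_i^{\mathcal D})$,

$$w_i^r-w_i^{\mathcal D}=(I-2\eta H_i)^t(w_i^0-w_i^{\mathcal D}).$$

Hence $\theta_i^r-\theta_j^r=d+h$, where $d=\theta_i^{\mathcal D}-\theta_j^{\mathcal D}$ and $\|h\|\le2\sqrt{C_0}\,\rho^t$. As $\rho<1$,

$$|\Delta_{ij}^r-\Delta_{ij}^{\mathcal D}|=|h^\top\Sigma_{ij}^{-1}h+2h^\top\Sigma_{ij}^{-1}d|\le C_M\rho^t\le C_\lambda.$$

So $E_t\le C_\lambda$. Maxima and minima of entries move by at most $E_t$. Assumption 2.1 and (3) now give

$$a^r<\lambda_-+E_t\le\min(\lambda^*,\lambda_{\sup}),\qquad b^r>\lambda_+-E_t\ge\max(\lambda^*,\lambda_{\inf}).$$

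Apply Theorem 4.3 to $\theta^r$. □

## B. Additional Counterexamples

These examples are not used in the proof. They use the settings of Section 6 with the test replaced by the exact one, so Condition 1 holds. All $\beta_i^{\mathcal D}$ are zero, and parameters start at their local minimizers unless stated otherwise.

### B.1. Oracle Threshold Outside the Window

Use the data and the first structure of Section 6(a). Let $\eta=\frac18$ and start $\theta_4$ at $9e$. Then $\Delta^r_{34}=(7-2^{-t})^2$. Choose $\lambda_-=10$ and $\Delta_{34}^r<\lambda^*<\lambda_+<49$. For large $t$, Assumption 2.1, (3) and (4) hold.

The scan stops at $\lambda_{\sup}$ and gives $\mathcal S^*$. At threshold $\lambda^*$, client 4 is the only client of degree one, and it merges with client 3. So $\bar\lambda$ cannot be replaced by $\lambda^*$ in the first conclusion.

### B.2. Step Size, Error Constant and Ties

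Let $\mathcal S^*=\{\{1,2\},\{3\}\}$, and rescale $Z_3$ so that $\Sigma_{13}=\Sigma_{23}=10^4I$. Take $\theta^{\mathcal D}=(0,0,1000e)$ and $(\lambda_-,\lambda^*,\lambda_+)=(1,7,99)$. Assumption 2.1 holds, with $C_\lambda=6$. In each case below, $E_t\le10$, so (3) holds. Also $\Delta_{12}^r\ge\lambda^*$, so the scan passes below $\Delta_{12}^r$ and clients 1 and 2 are separated.

- **Step size:** Start $\theta_1,\theta_2$ at $\pm\frac32e$, and take $\eta=\frac12<1/(2\omega)$. Each step flips both signs. Thus $\Delta_{12}^r=9$ however large $t$ is.
- **Factor 4:** Use the same start, $t=1$ and a small $\eta$, so that $\Delta_{12}^r$ is close to $9$. The printed constant is $4.5<C_\lambda$, so the printed lower bounds on $t$ are negative.
- **Global coordinates:** Perturb $X_1$ slightly so that $H_1$ is not block diagonal, keeping the minimizers fixed. This changes $\Sigma_{ij}$ and $\lambda^*$ arbitrarily little. Start $\theta_1$ so near its minimizer that a constant which ignores $\beta$ is below $C_\lambda$. Then $t=1$ is allowed. Choose the initial $\beta$ so that this step moves $\theta_1$ a distance $3$. Again $\Delta_{12}^r$ is close to $9$.
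- **Ties:** Start at $\pm\frac32e$, take $t=1$, and choose $\eta<\frac14$ with $9(1-4\eta)^2=7$. Then (4) holds and $\Delta_{12}^r=\lambda^*$. So $\Psi(\theta^r;\lambda^*)$ joins clients 1 and 2, whereas $\Psi(\theta^r;\widetilde\lambda)$ does not.

## C. Limitation Discussion

- **Estimated Density:** Theorem 4.5 applies to the implemented algorithm on the event that its test is correct. For part (ii), the weaker event of Remark 4.4 suffices. We give no lower bound on the probability of either event. By Section 6(b), large separation alone does not make that probability tend to one.
- **Local Solver:** We analyze full gradient steps, as in the printed algorithm. The last step of Appendix A.4 applies to any solver on the event that $E_t\le C_\lambda$ and (3) hold. We do not bound the probability of this event for stochastic gradients.
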